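\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sorted}{\ell_1^{<}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Two-Point Proof of the Broad Optimality\\ of Profile Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao and Orlitsky proved that profile maximum likelihood (PML) competes with the best estimator of every additive property that is Lipschitz in relative earth-mover distance. We give a short, self-contained proof. It compares just two distributions at a time, and needs no linear program, no central limit theorem, and no high-confidence auxiliary estimator. For every alphabet size, it yields:

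\smallskip\noindent
\textbf{Additive property estimation} If some estimator attains error $\varepsilon\ge n^{-1/50}$ from $n$ observations with confidence $2/3$, then the PML plug-in estimator attains error $(2+o(1))\varepsilon$ from $4n$ observations with confidence $1-\exp(-4\sqrt n)$;

\smallskip\noindent
\textbf{Distribution estimation} The same comparison holds under sorted $\ell_1$ distance.

\smallskip\noindent
The argument covers approximate PML without change.
\end{abstract}

\section{Introduction}

\subsection{Distributions and their properties}
Let $\Delta_\cX$ be the set of distributions on an alphabet $\cX$ with $k$ symbols. An \emph{additive symmetric property} is a map of the form $f(p)=\sum_x f(p(x))$, where the same letter also names a real function on $[0,1]$. It is \emph{$1$-Lipschitz on $(\Delta_\cX,R)$} if $|f(p)-f(q)|\le R(p,q)$ for all $p,q\in\Delta_\cX$. Here
\[
R(p,q):=\inf\,\EE\left|\log\frac{p(X)}{q(Y)}\right|
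\]
is the \emph{relative earth-mover distance}~\cite{VVlin}, with the infimum taken over couplings of $X\sim p$ and $Y\sim q$. The basic example is the entropy $H(p):=\sum_x p(x)\log(1/p(x))$.

\subsection{Problems of interest}
\subsubsection*{Property estimation}
We write $n_f(\varepsilon)$ for the least $n$ at which some estimator $\hat f$, given an i.i.d.\ sample $X^n\sim p$, satisfies $\Pr(|\hat f(X^n)-f(p)|\ge\varepsilon)\le1/3$ for every $p\in\Delta_\cX$. Since observations can be discarded, such an estimator exists for all larger $n$ too.

\subsubsection*{Distribution estimation}
The \emph{sorted $\ell_1$ distance} $\sorted(p,q)$ is the least $\ell_1$ distance between $p$ and a relabeling of $q$. We define $n(\varepsilon)$ like $n_f(\varepsilon)$, for estimating $p$ under this loss.

\subsection{Profile maximum likelihood}
Let $\mu_x$ count the occurrences of $x$ in a sample. The sample's \emph{profile} $\varphi$ is the multiset of nonzero counts, and $p(\varphi)$ is its probability under $p$. A \emph{PML estimate}~\cite{OSVZ} is any $p_\varphi\in\Delta_\cX$ maximizing this probability. For $\beta\in(0,1]$, a \emph{$\beta$-approximate PML estimate}~\cite{ADOS} is any $q\in\Delta_\cX$ with $q(\varphi)\ge\beta\,p_\varphi(\varphi)$.

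\section{Results and implications}

\subsection{Results}
Throughout, $n\ge2$, logarithms are natural, and implied constants are absolute. Our goal is the main theorem of Hao and Orlitsky~\cite[Theorem 1]{HO}.

\begin{Theorem}\label{thm:main}
Let $f$ be an additive symmetric property that is $1$-Lipschitz on $(\Delta_\cX,R)$. Suppose $n\ge n_f(\varepsilon)$ and $\varepsilon\ge n^{-1/50}$. For every $p\in\Delta_\cX$, the profile $\varphi$ of $X^{4n}\sim p$ satisfies
\[
|f(p_\varphi)-f(p)|\le(2+o(1))\varepsilon
\]
with probability at least $1-\exp(-4\sqrt n)$. The $o(1)$ term is $\cO(n^{-1/1200}\log n)$.
\end{Theorem}

It costs nothing to keep the confidence and the approximation factor as parameters.

\begin{Theorem}\label{thm:gen}
Let $\beta,\delta\in(0,1]$, let $q$ be a $\beta$-approximate PML estimate from $X^{4n}\sim p$, and set
\[
\eta:=\left(\frac{6\sqrt n+\log(1/(\beta\delta))}{n^{3/4}}\right)^{1/12}.
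\]
With probability at least $1-\delta$, for all $\varepsilon>0$ and all additive symmetric $f$ that are $1$-Lipschitz on $(\Delta_\cX,R)$,
\begin{align*}
n\ge n_f(\varepsilon)&\quad\Longrightarrow\quad |f(q)-f(p)|\le2\varepsilon+\cO(\eta(\varepsilon+\log n)),\\
n\ge n(\varepsilon)&\quad\Longrightarrow\quad \sorted(q,p)\le2\varepsilon+\cO(\eta).
\end{align*}
\end{Theorem}

Section~\ref{sec:prior} discusses earlier work, Section~\ref{sec:proof} contains the entire proof, and Section~\ref{sec:end} concludes.

\subsection{Implications}
{\bf Theorem~\ref{thm:main}} has the sample size, error, and confidence of the original. That statement assumes $\varepsilon\ge n^{-c}$ for an absolute constant $c\in(10^{-2},10^{-1})$, and the parameters chosen in its proof give $c<1/62$. The range here is therefore slightly wider.

\medskip\noindent
{\bf Theorem~\ref{thm:gen}} applies to the near-linear-time algorithm of Charikar, Shiragur, and Sidford~\cite{CSS}, which has $\log(1/\beta)=\cO(n^{2/3}\log^3n)$. Thus Theorem~\ref{thm:main} holds for that algorithm with $1/150$ in place of $1/50$. Theorem~\ref{thm:gen} also recovers the optimality of PML under sorted $\ell_1$ distance, for which \cite{HO} uses a further truncation and covering argument.

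\section{Related work and comparisons}\label{sec:prior}

\subsection{Additive property estimation}
Valiant and Valiant~\cite{VVlin} showed that Lipschitz additive properties have near-optimal linear estimators. Acharya, Das, Orlitsky, and Suresh~\cite{ADOS} showed that PML matches any profile-based estimator, after doubling the error and multiplying the failure probability by $\exp(3\sqrt n)$. Hao and Orlitsky~\cite{HO} joined these results by proving that the linear estimators concentrate well enough to absorb this factor.

Han and Shiragur~\cite{HS} later reduced the exponent in the factor to nearly $n^{1/3}$, which Han~\cite{Han} proved essentially tight. They obtained order-optimality over a much wider accuracy range than ours for sorted distributions and several specific properties. Their competitive bound still takes an estimator of very high confidence as input, so it does not remove the hard step of Theorem~\ref{thm:main}. We know of no earlier proof of that theorem other than the one in~\cite{HO}.

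\subsection{Comparison: Theorem~\ref{thm:main} and its earlier proof}
The proof in~\cite{HO} builds on Propositions 6.8, 6.10, and 6.19 of~\cite{GV}, the thesis version of~\cite{VVlin}. A linear program is rounded to a lower-bound instance, which is analyzed through a multivariate central limit theorem~\cite{VVclt}. A dual solution is converted into an estimator, whose coefficients are controlled through matrix exponentials of Poisson matrices. Hao and Orlitsky extend this analysis to a new parameter range and then bound the estimator's sensitivity.

We use none of these results. PML can err only by confusing the truth with one other distribution, so we study that pair directly. This eliminates the linear program, its dual, and the estimator. We perturb the pair with Poisson processes, which makes the relevant profile entries exactly independent and eliminates the central limit theorem. The analytic work that remains is one matrix identity, verified on geometric sequences.

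Several ideas are borrowed. Counting profiles and applying McDiarmid's inequality follow~\cite{ADOS,HO}. Perturbing two similar distributions until they become indistinguishable, and then invoking continuity, is the strategy of P.~Valiant~\cite{PV}. Padding with extra symbols, exponential damping, and interpolating between sample sizes come from~\cite{VVlin}; Lemma~\ref{lem:deconv} is our substitute for the interpolation step there. Random, approximately normalized priors are standard in lower bounds~\cite{WY,PW}, as is spectral cutoff in inverse problems. The matrix identity is a form of the known fact that quantum attenuation followed by amplification adds Gaussian noise; see~\cite{DTG} for the link between attenuation and thinning. Lemma~\ref{lem:cont} is in the spirit of Alicki and Fannes~\cite{AF}.

\section{Lipschitz-property estimation}\label{sec:proof}

\subsection{Proof outline of Theorem~\ref{thm:main}}
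A random element $p'$ of $\Delta_\cX$ induces a law on profiles of size $n$: draw $p'$, then draw $X^n\sim p'$. Call random $p'$ and $q'$ \emph{confusable} if these laws are at total variation distance less than $1/3$. The heart of the proof is a statement that involves no property.

\begin{Proposition}\label{prop}
There is an absolute constant $\eta_0>0$ for which the following holds. Let $0<\eta\le\eta_0$ and $T:=\eta^{12}n^{3/4}\ge1$. Suppose $p,q\in\Delta_\cX$ both give probability at least $e^{-T}$ to the same profile $\varphi$ of size $4n$. Then there are confusable $p',q'$ all of whose realizations satisfy $\sorted(p,p')=\cO(\eta)$ and $\sorted(q,q')=\cO(\eta)$.
\end{Proposition}

We prove it in three steps. First, the shared profile forces the expected profiles of $p$ and $q$ to be close at sample size $4n$. Second, a small correction makes them far closer at sample size $n$. Third, random padding hides the remaining difference.

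The truth and its PML estimate satisfy the hypothesis with very high probability. Hence each lies near one of two distributions whose property values differ by less than $2\varepsilon$, and continuity finishes the proof.

\subsection{Technical details}
We quote two inequalities. The number of partitions of an integer $N$, and hence of profiles of size $N$, is at most $e^{3\sqrt N}$~\cite{HR}. If a function $G$ of $N$ independent variables changes by at most $s$ when one variable changes, then $\Pr(|G-\EE G|\ge t)\le2\exp(-2t^2/(Ns^2))$~\cite{McD}.

Represent $p$ by the counting measure $h_p$ of the $k$ numbers $np(x)$. It has total measure $k$ and first moment $n$. Functions on $[0,\infty)$, including constants, are also read as densities with respect to Lebesgue measure. For a signed measure $\rho$ on $[0,\infty)$ and integers $j\ge0$, define
\[
\pi_j(\lambda):=e^{-\lambda}\frac{\lambda^j}{j!},\qquad
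(P_s\rho)(j):=\int\pi_j(s\lambda)\,d\rho(\lambda),\qquad
\norm{\rho}_W:=\int_0^\infty|\rho((t,\infty))|\,dt.
\]
Integration by parts shows that $\norm{\rho}_W$ is the supremum of $\int g\,d\rho$ over $1$-Lipschitz $g$ with $g(0)=0$. For $\rho\ge0$, it is the first moment. For a difference of two counting measures, it is the $\ell_1$ distance between the sorted, zero-padded lists of points. In particular, $\norm{h_p-h_q}_W=n\,\sorted(p,q)$.

\paragraph{A shared profile}
Let $p,q,T$ be as in Proposition~\ref{prop}, and put $\sigma:=h_p-h_q$ and $D:=\sqrt{nT}$.

\begin{Lemma}\label{lem:close}
For $L\ge1$ and $w(\lambda):=e^{-\lambda/L}$,
\[
\norm{P_4\sigma}_2\le24D,\qquad
\norm{\sigma}_W\le3D+\sqrt{kn},\qquad
\norm{(1-w)\sigma}_W\le6D+4n/\sqrt L.
\]
\end{Lemma}
\begin{proof}
For $1$-Lipschitz $g$, the statistic $G:=\sum_xg(\mu_x/4)$ depends only on the profile. Changing one of the $4n$ observations moves it by at most $1/2$. Since $2e^{-2D^2/n}<e^{-T}$, McDiarmid's inequality puts $G(\varphi)$ within $D$ of both $\EE_pG$ and $\EE_qG$. Replacing the sample size by $N\sim\Poi(4n)$ moves each expectation by at most $\EE|N-4n|/4\le D/2$. So, with $4Y_\lambda\sim\Poi(4\lambda)$,
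\begin{equation}\label{eq:test}
\Big|\sum_jg(j/4)\,(P_4\sigma)(j)\Big|=\Big|\int\EE g(Y_\lambda)\,d\sigma(\lambda)\Big|\le3D.
\end{equation}
Taking $g(j/4)=\frac18\operatorname{sign}(P_4\sigma)(j)$, interpolated linearly, gives the first bound, even in $\ell_1$.

The variable $Y_\lambda$ has mean $\lambda$ and variance $\lambda/4$, so $\EE|g(Y_\lambda)-g(\lambda)|\le\sqrt\lambda/2$. By Cauchy--Schwarz, this integrates to at most $\sqrt{kn}$ against $h_p+h_q$. The second bound follows from~\eqref{eq:test}.

For the third, let $u$ be $1$-Lipschitz with $u(0)=0$, and take $g=(1-w)u/2$. Since $tw(t)/L\le1-w(t)$, we have $|g'(t)|\le1-w(t)\le\min\{1,t/L\}$. Hence
\[
\EE|g(Y_\lambda)-g(\lambda)|
\le\sqrt{\lambda/L}\;\EE|Y_\lambda-\lambda|+\EE(Y_\lambda-\lambda)^2/L
\le\lambda/\sqrt L.
\]
Integrate against $h_p+h_q$ and use~\eqref{eq:test} again.
\end{proof}

\paragraph{From $4n$ observations to $n$}
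This is where the factor $4$ is used.

\begin{Lemma}\label{lem:deconv}
For every $M>0$, there is a bounded function $\nu$ on $[0,\infty)$ with
\[
\norm{\nu}_{L^2}\le2M\norm{P_4\sigma}_2
\qquad\text{and}\qquad
\norm{P_1(\sigma-\nu)}_2\le2M^{-3}\norm{P_4\sigma}_2.
\]
\end{Lemma}
\begin{proof}
Consider the Gram matrix and the binomial thinning matrix
\[
K_{ij}:=\int_0^\infty\pi_i(\lambda)\pi_j(\lambda)\,d\lambda,\qquad
B_{ij}:=\binom ji\Big(\frac14\Big)^i\Big(\frac34\Big)^{j-i}\qquad(i,j\ge0).
\]
Both have nonnegative entries and row and column sums at most $4$, so both are bounded on $\ell_2$. Moreover, $K$ is positive semidefinite, and Poisson thinning gives $P_1=BP_4$. For the geometric sequences $\gamma_s(j):=s^j/(1+s)^{j+1}$, $s>0$, the exponential and binomial series give
\[
K\gamma_s=\gamma_{s+1},\qquad B\gamma_s=\gamma_{s/4},\qquad B^{\top}\gamma_{s/4}=4\gamma_{s+3}.
\]
These sequences span a dense subspace of $\ell_2$, because a power series vanishing on $(0,1)$ is zero. Therefore
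\[
B^\top B=4K^3.
\]
Using the spectral theorem, split $b:=P_4\sigma$ into orthogonal parts $Kc+e$, where $c$ lies in the spectral subspace $K>M^{-2}$ and $e$ lies in the subspace $K\le M^{-2}$. Set $\nu(\lambda):=4\sum_jc_j\pi_j(4\lambda)$. Then $|\nu|\le4\norm{c}_\infty$ and $P_4\nu=Kc$. Consequently,
\begin{align*}
\norm{\nu}_{L^2}^2&=4\langle c,Kc\rangle\le4M^2\norm{Kc}_2^2\le4M^2\norm{b}_2^2,\\
\norm{P_1(\sigma-\nu)}_2^2&=\norm{Be}_2^2=4\langle e,K^3e\rangle\le4M^{-6}\norm{b}_2^2.\qedhere
\end{align*}
\end{proof}

\paragraph{The confusable pair}
We now combine the two lemmas.

\begin{proof}[Proof of Proposition~\ref{prop}]
In this proof, $o(\cdot)$ refers to $\eta\to0$, uniformly in everything else. Note that $D=\eta^6n^{7/8}$, and that $T\ge1$ means $n\ge\eta^{-16}$. If $k\le4\eta^2n$, Lemma~\ref{lem:close} gives $\sorted(p,q)=\cO(\eta)$, and we take $p'=q'=p$. So assume $k>4\eta^2n$.

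Set $L:=\eta^{-3}$, $w(\lambda):=e^{-\lambda/L}$, and $\kappa:=3\eta^7n$. Lemmas~\ref{lem:close} and~\ref{lem:deconv}, with $M=n^{1/8}$, give
\begin{equation}\label{eq:nu}
\norm{(1-w)\sigma}_W=o(\eta n),\qquad
\norm{\nu}_{L^2}=\cO(\eta^6n),\qquad
\norm{P_1(\sigma-\nu)}_2^2=\cO(\eta^{12}n)=o(\kappa).
\end{equation}
By Cauchy--Schwarz, the correction $\nu$ is negligible next to the constant $\kappa$: for $0\le i\le3$,
\begin{equation}\label{eq:mom}
\int\lambda^iw\kappa\,d\lambda=i!\,\kappa L^{i+1},\qquad
\int\lambda^iw|\nu|\,d\lambda=\cO(\eta^6nL^{i+1/2})=o(\kappa L^{i+1}).
\end{equation}

\emph{Construction.} Let $\nu_p:=\max\{-\nu,0\}$ and $\nu_q:=\max\{\nu,0\}$. For $r\in\{p,q\}$, let $\Xi_r$ be the counting measure of two independent families of points:
\begin{itemize}
\item a Poisson process with the finite intensity $A_r:=(1-\eta)\,w\cdot(h_r+\nu_r+\kappa)$;
\item the points $\lambda=np(x)$, each retained independently with probability $1-w(\lambda)$.
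\end{itemize}
The second family uses $p$ for both values of $r$. The points, once normalized, will be the probabilities of $r'$. The factor $1-\eta$ leaves room in the alphabet for the added points.

\emph{The points fit in the alphabet.} By~\eqref{eq:mom} and $1-w(\lambda)\le\lambda/L$, their expected number is at most
\[
(1-\eta)k+\cO(\kappa L)+n/L\le(1-\eta)k+2\eta^3n\le(1-\eta/2)k.
\]
The variance is at most the mean. By Chebyshev's inequality, there are more than $k$ points with probability at most $4/(\eta^2k)\le1/(\eta^4n)=o(1)$.

\emph{The points stay close to $h_r$.} The variance of $\Xi_r((t,\infty))$ is at most $V((t,\infty))$, where $V:=A_r+wh_p$. Cauchy--Schwarz with the weight $(1+t)^2$ gives
\[
\EE\norm{\Xi_r-\EE\Xi_r}_W\le\int_0^\infty\!\sqrt{V((t,\infty))}\,dt
\le\Big(\int\lambda(1+\lambda)^2\,dV\Big)^{1/2}=\cO(L\sqrt n)=\cO(\eta^5n),
\]
where we used~\eqref{eq:mom} and $(1+\lambda)^2w(\lambda)=\cO(L^2)$. Also,
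\[
\EE\Xi_r=h_r-\eta wh_r+(1-\eta)w(\kappa+\nu_r)+(1-w)(h_p-h_r).
\]
By~\eqref{eq:nu}, \eqref{eq:mom}, and Markov's inequality, with probability $1-o(1)$ the measure $\Xi_r$ is thus within $o(\eta n)$ of $h_r-\eta wh_r+w\kappa$ in $\norm{\cdot}_W$. Here $\eta wh_r$ has first moment at most $\eta n$, and $w\kappa$ has first moment $3\eta n$. So for small $\eta$, with $S$ denoting the sum of the points,
\begin{equation}\label{eq:good}
\Xi_r\text{ has at most $k$ points},\qquad
\norm{\Xi_r-h_r}_W\le5\eta n,\qquad S\ge(1+\tfrac32\eta)n
\end{equation}
with probability $1-o(1)$. To define $r'$, condition on~\eqref{eq:good}, divide the points by $S$, and pad with zeros. Then $r'\in\Delta_\cX$ and
\[
n\,\sorted(r,r')\le\norm{\Xi_r-h_r}_W+|S-n|\le2\norm{\Xi_r-h_r}_W\le10\eta n.
\]

\emph{The pair is confusable.} Return to the unconditioned $\Xi_r$. Let $\theta:=1-1/L$, and give each point $\lambda$ an independent $\Poi(\theta\lambda)$ mark. The marks of the second family have the same law for both $r$. In the first family, by the marking property of Poisson processes, the numbers of points with marks $j=0,1,\dots$ are independent Poisson variables. Since $\pi_j(\theta\lambda)w(\lambda)=\theta^j\pi_j(\lambda)$ and $\int\pi_j=1$, their means are
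\[
a_r(j)=(1-\eta)\theta^j\big((P_1(h_r+\nu_r))(j)+\kappa\big).
\]
The Hellinger affinity of these two product laws is $e^{-Q/2}$, where by~\eqref{eq:nu},
\[
Q:=\sum_j\Big(\sqrt{a_p(j)}-\sqrt{a_q(j)}\Big)^2
\le\sum_j\frac{(a_p(j)-a_q(j))^2}{a_p(j)}
\le\frac{\norm{P_1(\sigma-\nu)}_2^2}{\kappa}=o(1).
\]
The two multisets of marks are therefore $o(1)$ apart in total variation. They remain so after conditioning on~\eqref{eq:good}.

Given the points, the marks are the symbol counts in a sample of size $\Poi(\theta S)$ from $r'$. Since $\theta S\ge(1+\eta)n$, this size is at least $n$ with probability $1-\cO(1/(\eta^2n))=1-o(1)$. In that case, keep $n$ of the observations uniformly at random. This operation needs only the multiset of marks, and it produces the profile of an i.i.d.\ sample of size $n$ from $r'$. Hence the profile laws of $p'$ and $q'$ are $o(1)$ apart, which is less than $1/3$ when $\eta_0$ is small.
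\end{proof}

\paragraph{Consequences of estimability}
Fix an additive symmetric $f$ that is $1$-Lipschitz on $(\Delta_\cX,R)$. The next lemma is Le Cam's two-point argument.

\begin{Lemma}\label{lem:lecam}
Let $p',q'$ be confusable. If $n\ge n_f(\varepsilon)$, some realizations satisfy $|f(p')-f(q')|<2\varepsilon$. If $n\ge n(\varepsilon)$, some realizations satisfy $\sorted(p',q')<2\varepsilon$.
\end{Lemma}
\begin{proof}
Given a profile, run the assumed estimator on a uniformly random sequence with that profile. This amounts to sampling from a uniformly relabeled distribution, so the failure probability stays at most $1/3$. Couple the two experiments so that these sequences agree with probability greater than $2/3$. With positive probability, they agree and both runs succeed. Now apply the triangle inequality.
\end{proof}

It remains to pass from $p',q'$ back to $p,q$, with a loss that does not depend on $k$.

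\begin{Lemma}\label{lem:cont}
If $n\ge n_f(\varepsilon)$, any two values of $f$ on $\Delta_\cX$ differ by at most $F:=4\varepsilon+4\log(2n)$. Moreover, if $\sorted(p,p')\le2/m$ for an integer $m\ge2$, then
\[
|f(p)-f(p')|\le\frac{F+\cO(\log m)}{m}.
\]
\end{Lemma}
\begin{proof}
Starting from $p$, repeatedly merge two symbols with probabilities in $(0,1/(3n^2))$ until at most one such symbol remains. Call the result $\bar p$. Merging changes the profile of $n$ observations only if two of them land on the same merged symbol. This has probability at most $\binom n2\cdot2/(3n^2)<1/3$, so $|f(p)-f(\bar p)|<2\varepsilon$ by Lemma~\ref{lem:lecam}. Since $\bar p$ has at most $4n^2$ nonzero entries, its $R$-distance to a point mass is $H(\bar p)\le2\log(2n)$. This proves the first claim.

For the second, relabel so that $\norm{p-p'}_1\le2/m$. Scaling down $\min\{p,p'\}$, write $p=v+d$ and $p'=v+d'$, where $v,d,d'\ge0$ and each of $d,d'$ sums to $1/m$. Extend $f$ and $H$ to such vectors by summing over entries.

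If $k\le m$, couple $p$ and $p'$ identically on $v$ and independently on the rest. This gives
\[
R(p,p')\le\norm{p-p'}_1+H(d)+H(d')\le(2+2\log(km))/m,
\]
which suffices.

If $k>m$, then $k\ge3$. Subtract a constant so that $f(0)=0$. The Lipschitz condition for $(a,b,1-a-b)$ and $(a+b,0,1-a-b)$ gives
\[
|f(a)+f(b)-f(a+b)|\le a\log\frac{a+b}a+b\log\frac{a+b}b.
\]
Thus merging entries of a nonnegative vector with sum at most $1$ changes $f$ by at most the entropy lost. Merging the concatenation $(v,d)$ into $p$ loses at most the binary entropy of $1/m$, which is at most $\log(em)/m$. Merging $d$, in groups of at most $2m$ entries, into a vector $\bar d$ of length $\lfloor k/m\rfloor$ loses at most $\log(2m)/m$. Hence
\[
f(p)=f(v)+f(\bar d)+\cO((\log m)/m),
\]
and likewise for $p'$ and $\bar d'$. Finally, $m$ copies of $\bar d$, padded with zeros, form an element of $\Delta_\cX$ with property value $mf(\bar d)$, and the same holds for $\bar d'$. By the first claim, $|f(\bar d)-f(\bar d')|\le F/m$.
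\end{proof}

\paragraph{Final analysis}
We prove Theorem~\ref{thm:gen} and then specialize it. If $\eta$ exceeds a small absolute constant, its bounds follow from the first claim of Lemma~\ref{lem:cont} and from $\sorted\le2$. So assume that $\eta$ is small.

There are at most $e^{6\sqrt n}$ profiles of size $4n$. With probability at least $1-\delta$, the observed profile therefore has $p(\varphi)\ge\delta e^{-6\sqrt n}$. On this event, which involves neither $f$ nor $\varepsilon$,
\[
\min\{p(\varphi),q(\varphi)\}\ge\beta\delta e^{-6\sqrt n}=\exp(-\eta^{12}n^{3/4}),
\]
so Proposition~\ref{prop} applies. If $n\ge n(\varepsilon)$, Lemma~\ref{lem:lecam} and the triangle inequality give $\sorted(p,q)\le2\varepsilon+\cO(\eta)$. If $n\ge n_f(\varepsilon)$, take the realizations $p',q'$ from Lemma~\ref{lem:lecam}. Apply Lemma~\ref{lem:cont} to $(p,p')$ and $(q,q')$ with $m=\Theta(1/\eta)$, noting that $1/\eta\le n$. We obtain
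\[
|f(p)-f(q)|\le|f(p)-f(p')|+2\varepsilon+|f(q')-f(q)|\le2\varepsilon+\cO(\eta(\varepsilon+\log n)).
\]
This proves Theorem~\ref{thm:gen}.

For Theorem~\ref{thm:main}, take $\beta=1$ and $\delta=e^{-4\sqrt n}$, so that $\eta=10^{1/12}n^{-1/48}$. When $\varepsilon\ge n^{-1/50}$, the last error term is $\varepsilon\cdot\cO(n^{-1/1200}\log n)$, as claimed. \qed

\section{Conclusion and future directions}\label{sec:end}
Two distributions that both make one profile of size $4n$ plausible are close to a pair that $n$ observations cannot separate. This fact accounts for the optimality of PML both for Lipschitz additive properties and for sorted distributions. Additivity entered only in Lemma~\ref{lem:cont}, to remove a dependence on $\log k$.

We have not optimized the exponents. It would be interesting to know whether the factor $4$ can be lowered to $1+o(1)$, and whether the property-by-property comparison extends to the accuracy threshold $n^{-1/3}$ of~\cite{HS,Han}.

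\begin{thebibliography}{99}
\bibitem{ADOS} J.~Acharya, H.~Das, A.~Orlitsky, and A.~T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In \emph{ICML}, 2017.
\bibitem{AF} R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A}, 37:L55--L57, 2004.
\bibitem{CSS} M.~Charikar, K.~Shiragur, and A.~Sidford. Efficient profile maximum likelihood for universal symmetric property estimation. In \emph{STOC}, 2019. arXiv:1905.08448.
\bibitem{DTG} G.~De~Palma, D.~Trevisan, and V.~Giovannetti. The one-mode quantum-limited Gaussian attenuator and amplifier have Gaussian maximizers. arXiv:1610.09967.
\bibitem{Han} Y.~Han. On the high accuracy limitation of adaptive property estimation. In \emph{AISTATS}, 2021. arXiv:2008.11964.
\bibitem{HS} Y.~Han and K.~Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In \emph{SODA}, 2021. arXiv:2004.03166.
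\bibitem{HO} Y.~Hao and A.~Orlitsky. The broad optimality of profile maximum likelihood. In \emph{NeurIPS}, 2019. arXiv:1906.03794.
\bibitem{HR} G.~H. Hardy and S.~Ramanujan. Asymptotic formulae in combinatory analysis. \emph{Proc. London Math. Soc.}, 17:75--115, 1918.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.
\bibitem{OSVZ} A.~Orlitsky, N.~P. Santhanam, K.~Viswanathan, and J.~Zhang. On modeling profiles instead of values. In \emph{UAI}, 2004.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{GV} G.~Valiant. \emph{Algorithmic Approaches to Statistical Questions}. PhD thesis, University of California, Berkeley, 2012.
\bibitem{VVclt} G.~Valiant and P.~Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.
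\bibitem{VVlin} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.
\bibitem{PV} P.~Valiant. Testing symmetric properties of distributions. In \emph{STOC}, 2008.
\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62(6):3702--3720, 2016.
\end{thebibliography}
\end{document}
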